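# Cuts without Branches: The Limits of Cuts from Proofs under an Arbitrary LP Solver

Claude

*Autonomous unpublished manuscript*

**Abstract** The Cuts-from-Proofs algorithm of Dillig, Dillig, and Aiken accepts an arbitrary vertex from its LP solver, and reverts to branch-and-bound when the coefficients of a proof exceed a threshold. We ask whether this fallback can be removed, if necessary by choosing better cuts. In two variables it is never needed. In three variables, we give a bounded, unsatisfiable system on which a suitable choice of vertices makes the algorithm without the fallback run forever. The same happens if each step adds the entire integer hull of the defining constraints. When the solver also chooses the Simplex basis from which cuts are derived, no choice of Gomory cuts is guaranteed to refute a certain bounded system in five variables, and no choice of cuts of any kind is guaranteed to terminate on a certain bounded, satisfiable system in three. In contrast, with all defining constraints available, a deliberately weak (and expensive) rule terminates on every bounded system, for every solver.

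## 1 Introduction

To decide whether a system $A\mathbf x\le \mathbf b$ with integer data has a solution in $\mathbb Z^n$, LP-based procedures repeatedly compute a vertex of the LP-relaxation and exclude it by cutting or branching. Gomory showed that cutting alone suffices for bounded systems if the vertex is lexicographically optimal [8]. SMT solvers, however, typically run Simplex without an objective and accept whichever feasible assignment it finds [7].

The Cuts-from-Proofs algorithm [6] is designed for this setting, and asks only that its LP solver return some vertex. It computes a *proof of unsatisfiability* from the Hermite normal form of the constraints defining that vertex, and branches around the proof. One of the two branches is always empty, so this step is really a cut. Real branching occurs only in a fallback to branch-and-bound, invoked when a coefficient exceeds a threshold $\alpha$. The termination argument in [6] depends on $\alpha$, yet the authors report never seeing it exceeded.

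It is therefore natural to ask whether the fallback is needed and, if so, whether better cuts from the same constraints could replace it. Consider the following system:

$$
\begin{gathered}
x\ge0,\qquad y\ge0,\qquad z\ge0,\\
3x+3y+13z\ge4,\qquad 3x+3y+z\le5,\\
x+10z\le2,\qquad y+7z\le2,\qquad x+y+16z\le3.
\end{gathered}\tag{1}
$$

It is bounded. It has no integer solutions, since any such solution has $z=0$ and hence $4\le3(x+y)\le5$. Suppose the solver returns $(0,\frac{11}9,\frac19)$. The proof of unsatisfiability is $9y+72z=19$, and the resulting cut is $y+8z\le2$. With suitable further vertices, the next cuts are

$$y+15z\le2,\quad x+y+17z\le3,\quad x+y+24z\le3,\quad x+11z\le2,\quad x+23z\le2,\quad\dots$$

Three facets take turns tilting toward the plane $z=0$, and none ever reaches it. The inequality $z\le0$ is never found because the constraints defining each returned vertex have integer solutions with arbitrarily large $z$.

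This paper makes the following contributions:

- We show that the algorithm without its fallback can diverge on (1), along nondegenerate vertices with unique proofs. The strongest possible cuts from the defining constraints can diverge there too (Theorem 1).
- We show that three variables are necessary. With at most two, the threshold is never exceeded and the algorithm terminates for every solver (Theorem 2).
- When cuts are derived from a basis chosen by the solver, we defeat whole classes of rules at once. A single solver makes every choice of Gomory cuts diverge on an unsatisfiable system in five variables (Theorem 3). Another makes every choice of valid cuts diverge on a satisfiable system in three (Theorem 4).
- We show that the restriction to a basis in Theorem 4 is essential. Some rule using all defining constraints terminates on every bounded system, for every solver (Theorem 5).

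The distinction drawn in [6] between the defining constraints and the Simplex tableau thus determines whether a complete rule exists at all. A complete rule, however, cannot always take the strongest cuts available.

## 2 Technical Background

### 2.1 Vertices, Bases, and Cuts

We assume that $A$ has rank $n$, and write $P$ for the polyhedron of the current system. The *slack* of an inequality $\mathbf a\mathbf x\le\beta$ is the affine function $\beta-\mathbf a\mathbf x$. We often name an inequality by its slack.

**Definition 1 (Basis)** The *defining constraints* of a vertex $\mathbf v$ are the inequalities that are tight at $\mathbf v$. A *basis* at $\mathbf v$ consists of $n$ linearly independent defining constraints. The vertex is *nondegenerate* if it has exactly $n$ defining constraints.

**Definition 2 (Cut)** Let $\mathbf v$ be a fractional vertex. A *cut* is a rational inequality that $\mathbf v$ violates and that holds at every integer point satisfying the defining constraints of $\mathbf v$. Given a basis, it is a *basis cut* if it holds at every integer point satisfying the $n$ inequalities of the basis.

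Basis cuts are the inequalities that separate $\mathbf v$ from Gomory's corner polyhedron [9]. At a nondegenerate vertex, every cut is a basis cut. For a basis $A'\mathbf x\le\mathbf b'$, we single out two classes:

- A *Gomory cut* is $\lambda A'\mathbf x\le\lfloor\lambda\mathbf b'\rfloor$, where $\lambda\in[0,1)^n$, the vector $\lambda A'$ is integral, and $\lambda\mathbf b'$ is not. These are the fractional cuts from all integer combinations of tableau rows.
- A *branch cut* is a basis cut such that, for some fractional coordinate $v_j$, it removes every point on the edges of the cone $A'\mathbf x\le\mathbf b'$ with $\lfloor v_j\rfloor<x_j<\lceil v_j\rceil$. Examples are the intersection cut of this slab [1] and its strengthening, the Gomory mixed-integer cut from the row of $x_j$.

The *hull rule* adds a minimal set of cuts that, together with the defining constraints, describes the convex hull of their integer solutions. No set of cuts removes more of $P$.

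**Definition 3 (Run)** A *solver* maps each system with $P\ne\emptyset$ to a vertex and a basis at that vertex. A *run* stops if $P$ is empty or the solver returns an integral vertex. Otherwise, it appends a finite, nonempty set of cuts to the system and repeats.

### 2.2 Proofs of Unsatisfiability as Cuts

The algorithm of [6] discards redundant defining constraints, which leaves a basis $A'\mathbf x\le\mathbf b'$. Rows keep their order, and new rows go at the bottom. It then computes the Hermite normal form $H=A'U$. Here $U$ is unimodular, $H$ is lower triangular, $h_{ii}>0$, and $-h_{ii}<h_{ij}\le0$ for $j<i$.

A row $\mathbf w$ of $H^{-1}A'=U^{-1}$ with $\mathbf w\mathbf v\notin\mathbb Z$ gives the proof of unsatisfiability $\mathbf w\mathbf x=\mathbf w\mathbf v$. Such a row exists whenever $\mathbf v$ is fractional, because $U$ is integral. If the entries of $\mathbf w$ are within the threshold $\alpha\ge n\max|a_{ij}|$, the algorithm branches on $\mathbf w\mathbf x\le\lfloor\mathbf w\mathbf v\rfloor$ and $\mathbf w\mathbf x\ge\lceil\mathbf w\mathbf v\rceil$. Otherwise, it branches on a variable.

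That Hermite normal forms yield cutting planes is known [4, 11]. We include the short argument.

**Lemma 1** *The branch $\mathbf w\mathbf x\ge\lceil\mathbf w\mathbf v\rceil$ has no real solutions, and $\mathbf w\mathbf x\le\lfloor\mathbf w\mathbf v\rfloor$ is a basis cut.*

*Proof* Write $H=D-L$, with $D$ diagonal and $L\ge0$ strictly lower triangular. Then $H^{-1}=\sum_{j<n}(D^{-1}L)^jD^{-1}\ge0$. Thus $\mathbf w$ is a nonnegative combination of the rows of $A'$, and the basis implies $\mathbf w\mathbf x\le\mathbf w\mathbf v$. ∎

We call the algorithm with $\alpha=\infty$ the *unguarded algorithm*. By Lemma 1, its executions are runs in the sense of Definition 3.

## 3 The Unguarded Algorithm

### 3.1 Hinged Bases

Our unsatisfiable examples use bases whose cuts can all be written down. Let $z$ denote the last variable.

**Definition 4 (Hinged Basis)** A basis with slacks $s_0,\dots,s_{n-1}$ is *hinged at $s_0$, with order $\Delta$,* if $\Delta\ge2$ is an integer, the map $(s_1,\dots,s_{n-1},z)$ is a bijection from $\mathbb Z^n$ to $\mathbb Z^n$, and

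$$s_1+\dots+s_{n-1}-s_0=1-\Delta z.\tag{2}$$

For $n=3$, the origin and the rows of such a basis form a Reeve tetrahedron [13].

**Lemma 2** *The vertex of a hinged basis has $z=1/\Delta$. Moreover:*

*(a) The Gomory cuts are exactly $s_0-kz\ge0$ for $k=1,\dots,\Delta-1$.*

*(b) For each order of the rows, the Hermite normal form gives exactly one proof of unsatisfiability. Its cut has $k=\Delta-1$ if $s_0$ is the last row, and $k=1$ otherwise.*

*(c) The basis and the cut with $k=\Delta-1$ describe the convex hull of the integer solutions of the basis.*

*Proof* Setting all slacks to zero in (2) gives $z=1/\Delta$.

(a) In the coordinates $(s_1,\dots,s_{n-1},z)$, the function $\sum\lambda_is_i$ has an integral linear part if and only if

$$\Delta\lambda_0\in\mathbb Z\quad\text{and}\quad\lambda_0+\lambda_i\in\mathbb Z\ \text{ for all } i\ge1.\tag{3}$$

The nonzero solutions in $[0,1)^n$ are $\lambda_0=1-k/\Delta$ and $\lambda_i=k/\Delta$, for $1\le k<\Delta$. By (2),

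$$\Big(1-\frac k\Delta\Big)s_0+\frac k\Delta\sum_{i\ge1}s_i=s_0-kz+\frac k\Delta.\tag{4}$$

Rounding down the constant term gives $s_0-kz\ge0$.

(b) Every row of $H^{-1}$ satisfies (3), so it is integral as soon as one of its entries is. The first $n-1$ rows end in zero, so they are integral and give no proof. Their diagonal entries $1/h_{ii}$ must equal $1$. Hence the first $n-1$ rows of $H$ are unit vectors, and $h_{nn}=|\det A'|=\Delta$. The last row of $H^{-1}$ is therefore

$$(-h_{n1},\dots,-h_{n,n-1},1)/\Delta\ \in\ [0,1)^n.$$

This is the multiplier vector from (a) whose last entry is $1/\Delta$.

(c) In slack coordinates, the basis is the nonnegative orthant. By (4), the cut reads $s_0+(\Delta-1)\sum_{i\ge1}s_i\ge\Delta-1$. Each vertex of their intersection has a single nonzero slack. Either $s_i=1$ for some $i\ge1$, giving $z=0$, or $s_0=\Delta-1$, giving $z=1$. These are integer points, and a pointed rational polyhedron with integer vertices is the convex hull of its integer points [14]. ∎

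**Example 1** In (1), the slacks $s_1=x$, $s_2=3-x-y-16z$, and $s_0=2-y-7z$ form a hinged basis of order $9$. Since $s_0$ is not the last row, the cut is $y+8z\le2$. Replacing $s_0$ by this cut gives a basis of order $8$ that is hinged at its last row. The next cut has $k=7$ and is $y+15z\le2$.

### 3.2 Divergence in Three Variables

**Theorem 1** *There is a solver for which the unguarded algorithm runs forever on the bounded, unsatisfiable system (1). The same holds for the hull rule. In both runs, every returned vertex is nondegenerate.*

*Proof* Every cut will repeat one of the last three rows of (1) with a larger coefficient of $z$. Denote the most recent versions of these rows by

$$u_1=2-x-c_1z,\qquad u_2=2-y-c_2z,\qquad u_3=3-x-y-c_3z.$$

They satisfy

$$x+u_3-u_2=1-(c_3-c_2)z,\qquad u_1+u_2-u_3=1-(c_1+c_2-c_3)z.\tag{5}$$

Both $(x,u_3,z)$ and $(u_1,u_2,z)$ are bijections of $\mathbb Z^3$. Thus $B=\{x,u_2,u_3\}$ is hinged at $u_2$, and $B'=\{u_1,u_2,u_3\}$ is hinged at $u_3$, whenever the respective order is at least $2$.

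Say that the system is in *state* $(p,q)$ if $(c_1,c_2,c_3)=(q+2,\,p+2,\,p+q+3)$, the last row is $u_3$, and the positive integers $p,q$ satisfy

$$q\ge p+3,\qquad 3p\le2q,\qquad q\le2p.\tag{6}$$

System (1) is in state $(5,8)$. From state $(p,q)$, the solver returns the following four vertices.

| Step | $(c_1,c_2,c_3)$ | Basis | $\Delta$ | $\Delta\cdot\mathbf v$ | $k$ |
|---|---|---|---|---|---|
| 1 | $(q+2,\ p+2,\ p+q+3)$ | $B$ | $q+1$ | $(0,\ 2q-p,\ 1)$ | $1$ |
| 2 | $(q+2,\ p+3,\ p+q+3)$ | $B$ | $q$ | $(0,\ 2q-p-3,\ 1)$ | $q-1$ |
| 3 | $(q+2,\ p+q+2,\ p+q+3)$ | $B'$ | $q+1$ | $(q,\ q-p,\ 1)$ | $1$ |
| 4 | $(q+2,\ p+q+2,\ p+q+4)$ | $B'$ | $q$ | $(q-2,\ q-p-2,\ 1)$ | $q-1$ |

Substitution shows that the basis is tight at each listed point. We check that all other slacks are positive there.

- By (6), $y,z>0$ in all four steps, and $x>0$ in steps 3 and 4.
- In steps 1 and 2, $\Delta u_1$ equals $q$ and $q-2$, respectively.
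- The slack of $3x+3y+13z\ge4$, times $\Delta$, is $2q-3p$ plus $9,4,9,1$ in the four steps.
- The slack of $3x+3y+z\le5$, times $\Delta$, is $3p-q$ plus $4,8,4,11$.
- Every older version of $u_i$ exceeds $u_i$ by a positive multiple of $z$.

Each point is therefore a nondegenerate fractional vertex. In steps 1 and 3, the hinged constraint is not the last row of the basis. In steps 2 and 4 it is, having just been added. Lemma 2(b) gives the listed values of $k$, and each line of the table leads to the next.

After step 4, the coefficients are $(q+2,\ p+q+2,\ p+2q+3)$ and the last row is $u_3$. The first five constraints of (1) are symmetric in $x$ and $y$. After exchanging these variables, the system is in state $(q,p+q)$, provided this pair satisfies (6). The required inequalities are $p\ge3$, $q\le2p$, and $p\le q$, all of which follow from (6). The run thus continues forever.

By Lemma 2(c), the hull rule uses $k=q$ in steps 1 and 3. It skips steps 2 and 4 and passes through the same states. ∎

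### 3.3 Discussion of the Run

The states are pairs of consecutive Fibonacci numbers. Along the run, $z$ tends to $0$ and $x+y$ tends to $(5-\sqrt5)/2\approx1.382$, which is why the vertices fit in a slab without integer points. With a finite threshold, this run reaches the fallback after $\Theta(\log\alpha)$ cuts.

The solver need not jump around the polytope. After each cut, it exchanges the hinged constraint for the cut, which is a dual Simplex pivot by (4). If $k=1$, this reaches the next vertex. Otherwise it reaches an infeasible point with $z=1$, and by (5) one more dual pivot reaches the next vertex. We do not claim that a particular pivot rule, such as Bland's, makes these choices.

### 3.4 Termination in Two Variables

**Theorem 2** *Let $A$ have rank $n\le2$. For every solver and every choice of basis, row order, and proof, the threshold $\alpha$ is never exceeded and the unguarded algorithm terminates. The polyhedron need not be bounded.*

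*Proof* For $n=1$, each cut rounds an endpoint, so two cuts suffice. Let $n=2$, and consider a basis with rows $\mathbf a_1,\mathbf a_2$. The rows of $H^{-1}A'$ are

$$\mathbf w_1=\mathbf a_1/h_{11},\qquad\mathbf w_2=(\mathbf a_2+r\mathbf w_1)/h_{22},\qquad\text{where } 0\le r=-h_{21}\le h_{22}-1.$$

Both lie in $\operatorname{conv}(\mathbf 0,\mathbf a_1,\mathbf a_2)$. By induction, the normal of every cut lies in the finite set $N$ of integer points in the convex hull of $\mathbf 0$ and the original rows. In particular, the threshold is never exceeded.

Suppose the run is infinite, with vertices $\mathbf v_t$. Let $N_\infty\ne\emptyset$ be the set of normals that occur in infinitely many cuts. Each new cut with normal $\mathbf w$ has a smaller integer right-hand side than the previous one, so $\mathbf w\mathbf v_t\to-\infty$ for $\mathbf w\in N_\infty$.

Hence the original polyhedron is unbounded and has no integer points. Its recession cone is pointed and cannot be two-dimensional, so it is a ray $\mathbb R_{\ge0}\mathbf d$. It follows that $\mathbf v_t=\tau_t\mathbf d+O(1)$ with $\tau_t\to\infty$, and that $\mathbf w\mathbf d<0$ for all $\mathbf w\in N_\infty$.

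A fixed inequality whose normal is not orthogonal to $\mathbf d$ is tight at only finitely many $\mathbf v_t$. Also, only finitely many inequalities have normals outside $N_\infty$. Thus both rows of every sufficiently late basis lie in

$$K=\operatorname{conv}\big(N_\infty\cup\{\mathbf a\in N:\mathbf a\mathbf d=0\}\big),$$

which also contains $\mathbf 0$. Choose a vertex $\mathbf w$ of $K$ minimizing $\mathbf w\mathbf d$. Then $\mathbf w\in N_\infty$, so $\mathbf w$ is derived from some late basis $\mathbf a_1,\mathbf a_2$. We have $\mathbf w\in\operatorname{conv}(\mathbf 0,\mathbf a_1,\mathbf a_2)\subseteq K$, which forces $\mathbf w\in\{\mathbf a_1,\mathbf a_2\}$. But then $\mathbf w$ has an integer value at the vertex and gives no proof, a contradiction. ∎

## 4 Other Rules for Choosing Cuts

Theorem 1 concerns two specific rules. We now allow a rule to depend on the whole system, the history of the run, and the solver itself, with no limit on computation. In Sections 4.1 and 4.2, cuts must come from the basis that the solver returns, as they do when read from its final tableau. The returned vertices may be degenerate.

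### 4.1 All Gomory Cuts

Write $X=x_1+x_2+x_3+x_4$, and consider the system

$$z\ge0,\qquad19X+z\ge20,\qquad x_i\ge z,\qquad X-2x_i\le1\qquad(i=1,\dots,4).\tag{7}$$

Summing the last four inequalities gives $X\le2$, so the system is bounded. An integer solution would have some $x_i=0$, and hence $z=0$ and $X\le1$. This contradicts $19X+z\ge20$, so the system is unsatisfiable.

**Theorem 3** *There is a solver for which every run on (7) that adds only Gomory cuts of the returned bases is infinite. With the same solver, every run that adds only branch cuts of the returned bases is infinite.*

By Lemma 2(b), the first statement will include cuts from proofs for every ordering of the basis rows.

*Proof* We maintain two invariants. First, every cut has the form $x_j\ge cz$. Let $c_j\ge1$ be the largest such coefficient present for $x_j$. Second, when $c_1,\dots,c_4$ are sorted in increasing order, each is at most three times its predecessor. Initially, all four equal $1$.

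The solver picks $i$ with $c_i$ smallest. Put $S=c_1+\dots+c_4$ and $\Delta=S-2c_i$. The basis consists of

$$s_0=x_i-c_iz,\qquad x_j-c_jz\ \ (j\ne i),\qquad1+2x_i-X,$$

where we call the last four slacks $s_1,\dots,s_4$. Identity (2) holds, and the basis determines the point $\mathbf v=(c_1,c_2,c_3,c_4,1)/\Delta$. Since $\Delta$ is at least the sum of the two largest $c_j$, we have $\Delta\ge2$, and every coordinate of $\mathbf v$ lies strictly between $0$ and $1$.

This point is feasible. It satisfies $z\ge0$ and all inequalities $x_j\ge cz$ in the system. The slack $1+2x_j-X$ equals $2(c_j-c_i)/\Delta\ge0$. Finally, the second invariant gives $S\le(1+3+9+27)c_i=40c_i$. Therefore $\Delta\le19S/20$, and $19X=19S/\Delta\ge20$.

We claim that every permitted cut is $s_0-kz\ge0$ with $0<k\le\Delta$. In a run with Gomory cuts, the $c_j$ are integers by induction. The basis is then hinged, and Lemma 2(a) gives the claim with $k$ an integer.

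In a run with branch cuts, write the cut as $\sum_{l=0}^4\pi_ls_l\ge1$. For $l\ge1$, consider the point at which $s_l=1$ and the other basis slacks vanish. It is either the origin or the unit vector of some $x_j$ with $j\ne i$. Validity at this integer point gives $\pi_l\ge1$. On the open segment from it to $\mathbf v$, all coordinates lie strictly between $0$ and $1$. A branch cut removes this segment, so $\pi_l=1$.

Moreover, $\pi_0\ge0$, since from an integer point of the cone we may move indefinitely in an integer direction that increases only $s_0$. By (2), the cut is $(1+\pi_0)s_0\ge\Delta z$. This proves the claim, with $k=\Delta/(1+\pi_0)$.

A round of cuts thus increases the smallest coefficient $c_i$ to at most $c_i+\Delta=\sum_{j\ne i}c_j$. This is at most three times the largest of the other coefficients. Wherever the new value falls in the sorted order, consecutive ratios remain at most $3$. Both invariants persist, and the run never stops. ∎

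### 4.2 All Basis Cuts

On satisfiable systems, no restriction on the basis cuts is needed. Let $\mathbf e=(0,0,1)$.

**Definition 5 (Roof)** A system in the variables $x,y,z$ is a *roof* over a polygon $Q$ if $P$ is a three-dimensional polytope contained in $\{0\le z<1\}$, its face $P\cap\{z=0\}$ is $Q$, and no row of $A$ is a positive multiple of $\mathbf e$.

**Example 2** Deleting the second line of (1) leaves a roof over the pentagon with vertices $(0,0),(2,0),(2,1),(1,2),(0,2)$.

**Lemma 3** *A roof over a polygon with at least five edges has a basis, at a vertex with $z>0$, such that $\mathbf e$ is not a nonnegative combination of the basis rows.*

*Proof* Let $h>0$ be the maximum of $z$ on $P$. If $\mathbf e$ is a nonnegative combination of the rows of a basis, then the vertex of that basis has $z=h$. So if some vertex has $0<z<h$, any basis there will do.

Assume that every vertex has $z=0$ or $z=h$. Each edge of $Q$ lies in exactly one facet other than $Q$, which we call a *side*. There are at least five distinct sides, and each contains a vertex with $z=h$. Every facet is defined by a row of $A$. The rows of three distinct facets through a vertex form a basis, since they span distinct extreme rays of its pointed normal cone. As no row is a positive multiple of $\mathbf e$, the face $P\cap\{z=h\}$ is a vertex or an edge.

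*Case 1: The face is a vertex.* All sides contain it. The first two coordinates of the row of a side form an outer normal of the corresponding edge of $Q$. A generic line through the origin has at least three of these normals strictly on one side. No nontrivial nonnegative combination of these three vanishes, so their rows form the required basis.

*Case 2: The face is an edge.* Exactly two facets contain this edge. Let $\mathbf g$ be the row of one of them. At least three sides contain just one endpoint of the edge, so two of them, with rows $\mathbf f$ and $\mathbf f'$, contain the same endpoint $\mathbf v$. Let $\mathbf d$ point from $\mathbf v$ to the other endpoint. Then

$$\mathbf e\mathbf d=\mathbf g\mathbf d=0,\qquad\mathbf f\mathbf d<0,\qquad\mathbf f'\mathbf d<0.$$

If $\mathbf e=\lambda\mathbf g+\mu\mathbf f+\mu'\mathbf f'$ with nonnegative coefficients, then $\mu=\mu'=0$. This makes $\mathbf g$ a positive multiple of $\mathbf e$, which is excluded. Thus $\mathbf g,\mathbf f,\mathbf f'$ form the required basis. ∎

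**Theorem 4** *There is a solver with the following property. On every roof over a polygon $Q$ with integer vertices and at least five edges, every run that adds only basis cuts of the returned bases is infinite.*

*Proof* The solver returns a basis given by Lemma 3. Its vertex has $0<z<1$ and is fractional. It suffices to show that, after finitely many cuts from this basis, the system is still a roof over $Q$.

The vertices of $Q$ are integer solutions of the basis, so every cut holds on $Q$. By Farkas' lemma, the cone of the basis has a rational recession direction along which $z$ increases. The cone therefore contains integer points with arbitrarily large $z$, and no cut has a positive multiple of $\mathbf e$ as its normal.

Let $\mathbf p$ lie in the relative interior of $Q$. An inequality of the new system that is tight at $\mathbf p$ is tight on all of $Q$. Its normal is then a multiple of $\mathbf e$, necessarily a nonpositive one. Hence $\mathbf p+\varepsilon\mathbf e$ is feasible for small $\varepsilon>0$, and the polytope is still three-dimensional. ∎

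### 4.3 Completeness with All Defining Constraints

Theorem 4 relies on the solver's choice of basis at degenerate vertices. The next result shows that this reliance cannot be removed. Its rule adapts the classical idea of cutting through points on the edges that leave a vertex [1, 15].

**Theorem 5** *There is a rule for choosing cuts from all defining constraints that terminates on every bounded system, for every solver. The number of rounds is at most the number of fractional vertices of the initial polytope.*

*Proof* Given a fractional vertex $\mathbf v$, let $P'$ be the convex hull of $P\cap\mathbb Z^n$ and the other vertices of $P$. If $P=\{\mathbf v\}$, add the cut $0\le-1$. Otherwise, take a finite rational description of $P'$ and add those inequalities that $\mathbf v$ violates. There is at least one, since $\mathbf v\notin P'$.

We first check that these are cuts. Let $\sigma$ be the slack of one of them, and let $\mathbf v_1,\dots,\mathbf v_m$ be the neighbors of $\mathbf v$ in $P$. A point satisfying the defining constraints can be written as

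$$\mathbf u=\Big(1-\sum\mu_j\Big)\mathbf v+\sum\mu_j\mathbf v_j,\qquad\mu_j\ge0.$$

Since $\sigma(\mathbf v)<0\le\sigma(\mathbf v_j)$, the inequality $\sigma(\mathbf u)<0$ forces $\sum\mu_j<1$. Then $\mathbf u\in P\setminus P'$, so $\mathbf u$ is not integral.

The remaining inequalities of $P'$ hold at $\mathbf v$, and hence on $P=\operatorname{conv}(P'\cup\{\mathbf v\})$. The new polytope is therefore exactly $P'$, which has fewer fractional vertices than $P$. ∎

This rule is not a practical algorithm, since it needs the integer points of $P$ in order to select its cuts. It shows that enough cuts are available from the defining constraints. On system (1) it terminates for every solver, although from any given polytope and vertex it removes no more than the hull rule does.

## 5 Related Work

The classical finiteness proofs control which vertices are cut. The Chvátal–Gomory procedure treats all vertices in each round [14], while Gomory's algorithm treats the lexicographically optimal one [8]. The closest positive result we know is due to Lee [12], who allows any LP algorithm that returns an optimal basis for an adaptively maintained stack of objectives. Lee observes that, without such objectives, a finite pivot rule offers no protection against endless cutting at a fixed objective value. For the zero objective, Theorems 3 and 4 exhibit such runs, and Theorem 4 shows that no choice of basis cuts can replace control over the solver.

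Earlier divergence results that we know of concern particular families of cuts. Cook, Kannan, and Schrijver [5] give a mixed-integer set whose hull is not reached by finitely many split cuts. We borrow their idea of maintaining a feasible point above an integral base. Their obstruction needs a continuous variable and disappears if the hull of the corner is added. Our variables are all integral, and adding that hull does not help.

Basu, Conforti, Di Summa, and Jiang [2] give a polynomial-time cutting plane algorithm in the plane, whose cut normals also stay bounded by those of the input. Their Remark 19 shows that a variant using stronger split cuts can diverge. Both algorithms use a fixed objective, whereas Theorem 2 allows arbitrary vertices and gives no polynomial bound.

The boundary between two and three dimensions also appears in the work of Hoşten, Maclagan, and Sturmfels [10] and of Bogart, Raymond, and Thomas [3]. Repeatedly adjoining Hilbert bases to a set of normals stabilizes in the plane but need not do so in three dimensions. Their examples generate normals alternately from overlapping cones, as our run does. That process ignores right-hand sides and feasibility, so it does not by itself give an infinite run on a bounded system.

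## Conclusion

With an arbitrary LP solver, the fallback in Cuts-from-Proofs is unnecessary in two variables and necessary in three, even for bounded, unsatisfiable systems. Neither the strongest cuts from the defining constraints nor any rule confined to the solver's basis can replace it in general. Two questions remain open. We do not know whether some rule using arbitrary basis cuts refutes every bounded unsatisfiable system for every solver, or whether Theorem 5 can be achieved with Chvátal–Gomory cuts alone.
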